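# Trade-offs between Filter Degree and Outer Iterations for Pseudo-hermitian Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-hermitian ChASE eigensolver computes the smallest positive eigenpairs of a definite Bethe–Salpeter Hamiltonian $H$ with a Chebyshev filter in $H^2$, which is slower than the hermitian filter. We determine how much of this loss can be recovered. We consider all randomized solvers that apply $f$ polynomial filters in $H$, of total degree $d$, with arbitrary computations in between. Let $\|H\|_2\le1$, let the wanted eigenvalues lie in $(0,\lambda]$, and let at most $k$ eigenvalues have modulus below $\nu>\lambda$. For coupling ratio at most $\gamma\le1/3$, $\nu\le1/16$ and $f\ge2$, the best worst-case convergence exponent is, up to absolute constants,
$$d\sqrt{(\nu-\lambda)\,\min\{1,\max\{\nu,(f/d)\log(1/\gamma)\}\}}.$$
Thus any nonzero coupling makes long filters inefficient in the worst case. For unrestricted coupling the law is additive in $d$ and $f$. We find it within a factor two, and exactly at both ends. The $H^2$ filter has the optimal rate when $f=o(d)$. When $f=d$, the optimal rate has a closed form and is at least twice as large. The lower bounds hold for every block width $b$, in dimension at least a parameter-dependent multiple of $bd^2$. The matching solvers have width $O(kd)$. All results assume exact arithmetic.

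**Keywords.** Bethe–Salpeter equation, pseudo-hermitian eigenproblem, Chebyshev filter, matrix powers kernel, lower bounds, rational approximation

## 1. Introduction

Exciton energies are the positive eigenvalues of a matrix of size $n=2m$,
$$H=\begin{bmatrix}A&B\\-\bar B&-\bar A\end{bmatrix},\qquad A=A^*,\quad B=B^T .$$
With $S=\operatorname{diag}(I,-I)$, the matrix $M=SH$ is hermitian. We treat the definite case $M\succ0$, where the spectrum is real and symmetric about zero. We scale so that $\|H\|\le1$, that is, $0\prec M\preceq I$. Unmarked norms are Euclidean or spectral.

The wanted eigenvalues are interior. Di Napoli, Richefort and Wu [1] extend the Chebyshev Accelerated Subspace Eigensolver (ChASE) to this problem by folding the spectrum with a polynomial in $H^2$. They report more iterations than under the Tamm–Dancoff approximation (TDA) $B=0$, and attribute this to the folding. Their filter is a polynomial in $H$, while the metric $S$ acts in the outer loop, through locking and an oblique Rayleigh–Ritz step.

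We ask how much can be gained by changing the polynomial and the outer loop in any way at all. For a hermitian matrix, one long Chebyshev filter already has the optimal rate. We show that with coupling, the number of outer iterations becomes a second resource, and we find how it trades against the degree.

Section 2 defines the solvers and states the results. Section 3 collects properties of $H$. Section 4 proves the lower bounds, and Section 5 constructs the matching filters.

### 1.1. State-of-the-art

The analysis in [1] concerns the symmetry of the search space and the accuracy of Ritz values. It contains no lower bound on the cost of filtering.

Other solvers work with the pencil $M-wS$ at every step, such as indefinite LOBPCG [2] and its Bethe–Salpeter variant [3]. Polynomials in a shifted pencil, and their local Chebyshev rate, underlie the inverse-free method of Golub and Ye [4]. Our filters borrow this idea. Inner–outer methods for definite pencils have a square-root dependence on the condition number, up to logarithms [5]. It is therefore known that solvers with many outer steps can avoid the folding.

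For lower bounds, Chewi et al. [6] reduced adaptive matrix–vector algorithms to block Krylov methods, and Bakshi and Narayanan [7] applied the reduction to eigenvectors. For linear systems, Dereziński, Epperly and Meyer [8] obtained bounds that are sharp within a factor of about four, and Shamir [9] gave a shorter proof of their order. The papers [8, 10] compare algorithms that can and cannot multiply by the adjoint. Since $H^*=SHS$, our solvers lie between these two extremes: they can switch between $H$ and $H^*$, but only between filters.

We know of no earlier lower bound that accounts for the number of switches. The new ingredient is a family of Hamiltonians whose blocks are *rational* functions of a hidden symmetric matrix. The order of a finite pole does not grow inside a filter, and grows by at most one per filter.

## 2. Filtered eigensolvers and their optimal exponents

Fix $0<\lambda<\nu<1$ and an integer $k\ge4$, and put $\delta=\nu-\lambda$. All Hamiltonians below are definite, have norm at most one, and have at most $k$ eigenvalues in $(-\nu,\nu)$. An eigenpair is *wanted* if its eigenvalue lies in $(0,\lambda]$. In ChASE, $\nu$ is the cut-off of the filter and $k$ is the size of the search space. We use two classes.

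* $\mathcal W(\gamma)$ consists of the Hamiltonians with *coupling ratio* at most $\gamma$. This means that every vector $[x;y]$ of the positive invariant subspace satisfies $\|y\|\le\gamma\|x\|$. The initialization in [1] uses the ratio $10^{-3}$.
* $\mathcal G(\mu)$, for $\nu^2\le\mu\le\nu$, consists of those with at most $k$ singular values below $\mu$. The coupling ratio is not restricted. The choice $\mu=\nu^2$ imposes no condition (Section 3), and $B=0$ allows $\mu=\nu$.

**Definition 2.1.** Let $1\le f\le d$. A *$(b,d,f)$-solver* knows the parameters of the class and accesses $H$ only through at most $f$ *calls*. In a call it chooses a block $W\in\mathbb C^{n\times b}$ and a degree $j$, and receives $HW,\dots,H^jW$. The degrees sum to at most $d$. The output is a subspace $\mathcal Z$ of dimension at most $b$. All choices are arbitrary measurable functions of the earlier answers and of internal randomness.

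A call is the matrix powers kernel of communication-avoiding methods [11]. One ChASE iteration makes three calls, for the filter, the Rayleigh quotient and the residuals. Sign flips, conjugation, locking and orthonormalization are free. The case $f=d$ contains every algorithm that uses $d$ block products with $H$ or $H^*$.

**Definition 2.2.** Let $\Phi$ be a function of $d$ and $f$. Below, $C$ may depend on the parameters of the class, but not on $m,b,d,f$.

* $\Phi$ is *attained* if there is a $(16kd,d,f)$-solver such that, for each $H$ in the class, with probability at least $3/4$ all wanted eigenvectors satisfy
$$\sin\angle(v,\mathcal Z)\le C\sqrt m\,e^{-\Phi}.$$
* $\Phi$ is a *barrier* if, for every $b$, every even $m\ge Cbd^2$ and every $(b,d,f)$-solver, the class contains a real $H$ with a wanted eigenvector $v$ such that, with probability at least $3/4$,
$$\tan\angle(v,\mathcal Z)\ge\frac{\sqrt m}{Cd\sqrt b}\,e^{-\Phi}.$$

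When $b$ is polynomial in $d$, the prefactors differ only by a polynomial in $d$. The quotient $\Phi/d$ is then the convergence rate per block product.

**Theorem 2.3 (weak coupling).** *Let $\nu\le1/16$, $0<\gamma\le1/3$ and $2\le f\le d$, and put*
$$\vartheta=\min\Big\{1,\ \max\Big\{\nu,\ \frac fd\log\frac1\gamma\Big\}\Big\}.$$
*On $\mathcal W(\gamma)$, the exponent $\frac1{300}d\sqrt{\delta\vartheta}$ is attained and $110\,d\sqrt{\delta\vartheta}$ is a barrier.*

These constants are not optimized. For the second class, define
$$\tau_0=\frac{\delta(\lambda+\nu)}{1-\lambda^2},\quad \tau_1=\frac{\delta(\lambda+\mu/\nu)}{1-\lambda^2},\quad g_0=\operatorname{artanh}\sqrt{\tau_0},\quad g_1=2\operatorname{artanh}\sqrt{\tau_1}.$$
Here $g_0$ is the rate per product of the Chebyshev filter in $H^2$, and $g_1\ge2g_0$.

**Theorem 2.4 (unrestricted coupling).** *On $\mathcal G(\mu)$, the exponent $(d-f)g_0+fg_1$ is attained. Both*
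$$d\,g_1\qquad\text{and}\qquad(d+f)\,g_0+\sqrt{1+\lambda/\nu}\;f g_1$$
*are barriers.*

The optimal rate is therefore exactly $g_0$ when $f=o(d)$, and exactly $g_1$ when $f=d$. For $\lambda=0.01$ and $\mu=\nu=0.02$, these rates are about $0.0173$ and $0.202$.

In between, the smaller barrier is at most twice the attained exponent. For $d\le2f$ this follows from the first barrier. For $d\ge2f$, use $(d+f)g_0\le2(d-f)g_0+fg_0$ and $g_0+\sqrt2g_1\le2g_1$.

The table gives the order of the number of block products per digit of accuracy. It takes $\lambda=\nu/2$, $\kappa=1/\nu\ge16$ and average degree $s=d/f$.

| Class | Products per digit |
|---|---|
| TDA (classical) | $\sqrt\kappa$, for every $s$ |
| $\mathcal W(\gamma)$ | $\sqrt{\kappa s/\log(1/\gamma)}$, clipped to $[\sqrt\kappa,\kappa]$ |
| $\mathcal G(\nu)$ | $\min\{s\sqrt\kappa,\ \kappa\}$ |

## 3. Properties of definite Hamiltonians

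Let $\mathcal U$ be the invariant subspace of $H$ for the eigenvalues outside $(-\nu,\nu)$. Its codimension is at most $k$. Note that $S\psi(H)$ is hermitian for every real function $\psi$.

**Lemma 3.1.** *If $|\psi(t)|\le1$ for $\nu\le|t|\le1$, then $\|\psi(H)x\|\le\nu^{-1}\|x\|$ for $x\in\mathcal U$.*

*Proof.* The matrix $H$ is self-adjoint for the $M$-inner product, so $\psi(H)$ is an $M$-contraction on $\mathcal U$. For $x=Hy\in\mathcal U$, the two norms compare as
$$\|x\|=\|My\|\le\|y\|_M\le\nu^{-1}\|x\|_M\le\nu^{-1}\|x\|.\qquad\square$$

At weak coupling, $S$ is close to a function of $H$.

**Lemma 3.2.** *Let $H\in\mathcal W(\gamma)$ with $\gamma\le1/3$, and put $\Sigma=\operatorname{sign}(H)$ and $\Xi=S\Sigma$. Then $\frac12I\preceq\Xi\preceq2I$, the matrix $H$ is self-adjoint for the $\Xi$-inner product, and $\|S-\Sigma\|\le3\gamma$.*

*Proof.* The positive invariant subspace is the range of $[I;\Gamma]$ with $\|\Gamma\|\le\gamma$. The negative one is its $S$-orthogonal complement, the range of $[\Gamma^*;I]$. Put $E=\begin{bmatrix}0&\Gamma^*\\\Gamma&0\end{bmatrix}$. Then $\Sigma=(I+E)S(I+E)^{-1}$, so $\Xi=(I-E)(I+E)^{-1}$. Both bounds follow from $\|E\|\le\gamma$. Finally, $\Xi H=S\Sigma H$ is hermitian. $\square$

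Next we replace $I-H^2$, which costs two products, by an operator that costs one. Put
$$F_w=(I+wS)(I-M),\qquad\eta=\frac{\mu-\nu^2}{\nu(1-\mu)}\in[0,1],\qquad\sigma(w)=(1-\mu)(1+\eta w).$$
Direct expansion gives
$$\sigma(\nu)=1-\nu^2,\qquad\sigma(\lambda)=(1-\lambda^2)(1-\tau_1).\tag{3.1}$$
If $Hv=zv$, then $F_zv=(I+zS)(I-zS)v=(1-z^2)v$.

**Lemma 3.3.** *Let $H\in\mathcal G(\mu)$ and $0\le w\le\nu$. Then $F_w$ is similar, through $(I+wS)^{1/2}$, to a positive semidefinite matrix. It has at most $2k$ eigenvalues above $\sigma(w)$.*

*Proof.* The similarity is immediate. The eigenvalues of $F_w$ are also those of the hermitian matrix
$$N(w)=(I-M)^{1/2}(I+wS)(I-M)^{1/2}.$$
By assumption, $N(0)=I-M$ has at most $k$ eigenvalues above $\sigma(0)=1-\mu$.

By Sylvester's law, the number of eigenvalues of $F_\nu$ above $1-\nu^2$ is the number of negative eigenvalues of
$$(1-\nu^2)(I+\nu S)^{-1}-(I-M)=M-\nu S .$$
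Since $M^{-1/2}SM^{-1/2}$ is similar to $H^{-1}$, this is the number of eigenvalues of $H$ in $(0,\nu)$, which is at most $k$.

Hence $N(w)\preceq\sigma(w)I$ holds for $w=0$ and $w=\nu$ on a common subspace of codimension at most $2k$. Both sides are affine in $w$, so it holds there for all $w\in[0,\nu]$. $\square$

The same count shows that $N(\nu)$ and $N(-\nu)$ together have at most $k$ eigenvalues above $1-\nu^2$. So does their mean $I-M$. This is why $\mu=\nu^2$ imposes no condition.

## 4. Lower bounds

### 4.1. From solvers to rational functions

Fix $x_0<0$ and put $\zeta_0=\sqrt{x_0/(x_0-1)}$. For $\zeta_1,\dots,\zeta_J\in(\zeta_0,1]$, define
$$p_l(x)=\zeta_l^2+(1-\zeta_l^2)x,\qquad\mathcal R=\Big\{\frac{Q}{p_1\cdots p_J}:Q\in\mathbb R[x],\ \deg Q\le J\Big\},$$
$$\Phi(\mathcal R)=2\sum_{l=1}^J\operatorname{artanh}(\zeta_0/\zeta_l).$$
The value $\zeta_l=1$ stands for a pole at infinity. The condition $\zeta_l>\zeta_0$ is equivalent to $p_l(x_0)>0$. The next lemma is the classical extremal property of Chebyshev–Markov rational functions [12], in the discrete form that we need.

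**Lemma 4.1.** *There are distinct $x_1,\dots,x_{J+1}\in[0,1]$ such that $|r(x_0)|\le e^{\Phi(\mathcal R)}\max_{i\ge1}|r(x_i)|$ for all $r\in\mathcal R$.*

*Proof.* Substitute $x=\zeta^2/(\zeta^2-1)$, so that $p_l=(\zeta_l^2-\zeta^2)/(1-\zeta^2)$. Put
$$\omega=\prod_l\frac{\zeta_l+\zeta}{\zeta_l-\zeta},\qquad r_*=\tfrac12(\omega+\omega^{-1}).$$
Then $r_*\prod_lp_l$ is a polynomial of degree at most $J$ in $\zeta^2$, divided by $(1-\zeta^2)^J$. Hence $r_*\in\mathcal R$.

As $x$ runs from $0$ to $1$, $\zeta$ runs along the imaginary axis from $0$ to $i\infty$. There $|\omega|=1$, and $\arg\omega$ increases from $0$ to $J\pi$. So $r_*$ alternates between $1$ and $-1$ at $J+1$ points $x_i$.

Lagrange interpolation of the numerator gives $r(x_0)=\sum_ic_ir(x_i)$ for all $r\in\mathcal R$. The $c_i$ alternate in sign, because $x_0$ is to the left of all nodes and the denominator is positive at all these points. Therefore $\sum_i|c_i|=|r_*(x_0)|=\cosh\Phi(\mathcal R)$. $\square$

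A *curve* is a real symmetric $2\times2$ matrix function $\mathbf m(x)$ on $\{x_0\}\cup[0,1]$ with the following properties, where $h=\operatorname{diag}(1,-1)\,\mathbf m$:

* $0\prec\mathbf m(x)\preceq I$;
* $\lambda$ is an eigenvalue of $h(x_0)$;
* $h(x)$ has no eigenvalue in $(-\nu,\nu)$ for $x\in[0,1]$.

Let $X$ be real symmetric of size $m/2$, with the simple eigenvalue $x_0$ and all other eigenvalues in $[0,1]$. Define $H$ by
$$A=\begin{bmatrix}\mathbf m_{11}(X)&0\\0&\mathbf m_{22}(X)\end{bmatrix},\qquad B=\begin{bmatrix}0&\mathbf m_{12}(X)\\\mathbf m_{12}(X)&0\end{bmatrix}.\tag{4.1}$$
On the block coordinates $(1,4)$, this $H$ acts as $h(X)$. On $(3,2)$ it acts as $-h(X)$. So $H$ is definite, has norm at most one, and has at most four eigenvalues in $(-\nu,\nu)$. If $\mathbf m\succeq\mu I$ on $[0,1]$, then $H\in\mathcal G(\mu)$.

Let $\mathcal E_j$ be the real span of the entries of $I,h,\dots,h^j$. A product of such spaces means the span of the products of their elements.

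**Theorem 4.2.** *Suppose that $\mathcal E_{d_1}\cdots\mathcal E_{d_f}\subset\mathcal R$ whenever $d_i\ge0$ and $\sum_id_i\le d$. Suppose also that $J/d$ is bounded in terms of the class parameters. Then $\Phi(\mathcal R)$ is a barrier for any class that contains the Hamiltonians (4.1).*

*Proof.* Let $D$ be diagonal of size $m/2$, with first entry $x_0$. Fill the other entries with the nodes of Lemma 4.1, each repeated at least $m'=\lfloor(m/2-1)/(J+1)\rfloor$ times. Take $X=ODO^T$, with $O$ a Haar orthogonal matrix.

A vector of $\mathbb C^n$ consists of eight real *pieces* in $\mathbb R^{m/2}$. The answer to a call of degree $j$ is determined by the vectors $r(X)u$, where $r\in\mathcal E_j$ and $u$ is one of the $8b$ submitted pieces.

*Step 1: simulation.* This is the conditional rotation argument of [6, 9], adapted to calls. Let $\Omega$ be a real standard Gaussian matrix with $m/2$ rows and $N=8b(f+1)$ columns. We generate $O$ as the solver runs, and maintain a subspace $\mathcal V$ on which $O$ has been revealed. Given the past, $O$ restricted to $\mathcal V^\perp$ is a uniformly distributed isometry onto $(O\mathcal V)^\perp$. Revealing $O^Tu$ or $Ou$, for a vector $u$ determined by the past, preserves this property.

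In a call of degree $j$, first process the submitted pieces one at a time. If a piece has a nonzero component orthogonal to $O\mathcal V$, its direction has a preimage that is uniform on the unit sphere of $\mathcal V^\perp$. Generate this preimage as the normalized projection of a fresh column of $\Omega$. This enlarges $\mathcal V$ by that column.

After all pieces are processed, reveal $O$ on the vectors $r(D)O^Tu$ for $r\in\mathcal E_j$, using independent randomness. This determines the answer. Finally, process the pieces of an output basis in the same way as submitted pieces.

Each $\mathcal E_j$ contains the constants. By induction, after calls of degrees $d_1,\dots,d_i$, the space $\mathcal V$ lies in the span of the vectors $r(D)\Omega e_t$ with $r\in\mathcal E_{d_1}\cdots\mathcal E_{d_i}$. Hence every piece $u$ of every vector of $\mathcal Z$ satisfies
$$O^Tu=\sum_{t=1}^Nr_t(D)\,\Omega e_t,\qquad r_t\in\mathcal R .$$

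*Step 2: the angle.* Let $\Omega_0$ be the first row of $\Omega$, and let $\Omega_i$ collect the rows belonging to $x_i$. By Markov's inequality, $\|\Omega_0\|^2\le5N$ with probability at least $4/5$.

For a Gaussian matrix with at least $m'$ rows and $N$ columns, the smallest singular value is below $\sqrt{m'}-\sqrt N-t$ with probability at most $e^{-t^2/2}$ [13]. If $m\ge Cbd^2$ with $C$ large, then $m'\ge16N$ and $(J+1)e^{-m'/32}\le1/20$. So, with probability at least $3/4$, both $\|\Omega_0\|^2\le5N$ and $\Omega_i^T\Omega_i\succeq\frac{m'}4I$ for all $i\ge1$.

Write $\mathbf r=(r_1,\dots,r_N)^T$ and $\rho=\sum_{i\ge1}\|\mathbf r(x_i)\|^2$. By Lemma 4.1, the square of the first coordinate of $O^Tu$ is at most $5Ne^{2\Phi(\mathcal R)}\rho$. The other coordinates have squared norm at least $m'\rho/4$.

All pieces of an eigenvector $v$ for $\lambda$ are multiples of $Oe_1$. Summing over the eight pieces gives
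$$\tan^2\angle(v,\mathcal Z)\ge\frac{m'}{20N}e^{-2\Phi(\mathcal R)}\ge\frac{m}{C^2bd^2}e^{-2\Phi(\mathcal R)}.$$
By Fubini's theorem, this has probability at least $3/4$ for some fixed $O$. $\square$

The next corollary separates the cost of a product from the cost of a call.

**Corollary 4.3.** *Suppose that $h=h_0-cI$ and $h_0^2=y(x)I$, with $c$ constant and $y$ affine. Suppose that the entries of $h_0$ have the form $Q/\Delta$, with $\Delta=p_1\cdots p_e$ and $\deg Q\le e+1$, where $e$ is bounded in terms of the class parameters. Then*
$$(d+f)\operatorname{artanh}\zeta_0+2f\sum_{l=1}^e\operatorname{artanh}(\zeta_0/\zeta_l)\tag{4.2}$$
*is a barrier for any class that contains the Hamiltonians (4.1).*

*Proof.* We have $h_0^{2i}=y^iI$ and $h_0^{2i+1}=y^ih_0$. So every element of $\mathcal E_j$ has the form $Q/\Delta$ with $\deg Q\le e+\lceil j/2\rceil$. A product of $f$ such spaces has denominator $\Delta^f$ and numerator degree at most $fe+\lfloor(d+f)/2\rfloor$. Apply Theorem 4.2 with each $\zeta_l$ repeated $f$ times and the value $1$ repeated $\lfloor(d+f)/2\rfloor$ times. $\square$

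### 4.2. The barriers of Theorem 2.4

*First barrier.* Choose a real unit vector $u$ with $u_1^2-u_2^2=\eta$, and put
$$\mathbf m(x)=I-t\,uu^T,\qquad t=(1-\mu)(1-x).$$
The characteristic polynomial of $h$ is $z^2+t\eta z-(1-t)$. For $0\le t<1$, its positive root $z$ satisfies $t=(1-z^2)/(1+\eta z)$, so it decreases with $t$. The other root is $-z-t\eta$.

By (3.1), $z=\nu$ at $x=0$, and $z=\lambda$ at the point $x_0$ with $1-x_0=1/(1-\tau_1)$. The eigenvalues of $\mathbf m$ are $1$ and $1-t$. So this is a curve with $\mathbf m\succeq\mu I$ on $[0,1]$, and $\zeta_0^2=\tau_1$.

Since $h$ is affine in $x$, Theorem 4.2 applies with $J=d$ and all $\zeta_l=1$. It gives the barrier $dg_1$. For later use, note that $B=0$ when $\mu=\nu$.

*Second barrier.* Put $\zeta_1^2=\nu^2/\mu$, $p=p_1(x)$, $y=\nu^2+(1-\nu^2)x$, and
$$\mathbf m=\frac12\begin{bmatrix}p+y/p&p-y/p\\p-y/p&p+y/p\end{bmatrix}.$$
Then $h^2=yI$, and $\mathbf m$ has eigenvalues $p$ and $y/p$. Choose $x_0$ with $y(x_0)=\lambda^2$, so that $\zeta_0^2=\tau_0$.

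On $[x_0,1]$ we have $0<y\le p\le1$, because $p-y=(\zeta_1^2-\nu^2)(1-x)$. Hence $\mathbf m$ is a curve and $\zeta_1>\zeta_0$. On $[0,1]$, $p\ge\nu^2/\mu\ge\mu$, and the Möbius function $y/p$ increases from $\mu$ to $1$. Corollary 4.3 gives the barrier $(d+f)g_0+fg_*$, where
$$g_*=2\operatorname{artanh}\sqrt{\tau_*},\qquad\tau_*=\tau_0\mu/\nu^2 .$$

It remains to compare $g_*$ with $g_1$. Put $\chi=1+\lambda/\nu$ and $\varrho=\mu/\nu\le1$. Then
$$\frac\chi{\tau_*}-\frac1{\tau_1}=\frac{(1-\lambda^2)\lambda}{\delta\varrho(\varrho+\lambda)}\ge\frac{(1-\lambda)\lambda}{\delta}\ge\chi-1 .$$
This says that $\sinh^2(g_*/2)\le\chi\sinh^2(g_1/2)$. By convexity of $\sinh$, we get $g_*\le\sqrt\chi\,g_1$. $\square$

### 4.3. The barrier of Theorem 2.3

The last curve can be strongly coupled. To make the coupling weak, we use a Blaschke product with geometrically spaced zeros, as in Newman's approximation of $|x|$ [14]. This creates many poles. A shift $c$ keeps them away from $x_0$, at the price of a larger $\zeta_0$. Balancing these two effects gives the law.

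Put $L=\lceil\log(1/\gamma)\rceil\le2\log(1/\gamma)$ and $c=\max\{\nu,fL/d\}$.

If $c>1/16$, then $\vartheta>1/32$. The first curve of Section 4.2 with $\mu=\nu$ has $B=0$, so it lies in $\mathcal W(\gamma)$. Its barrier is $dg_1\le3d\sqrt\delta\le17d\sqrt{\delta\vartheta}$. From now on we assume $c\le1/16$, so that $c\le2\vartheta$.

*The curve.* Put $a=\nu+c\le1/8$ and $Z=1/4$, and let
$$y=a^2+(Z^2-a^2)x,\qquad z=\sqrt y .$$
Choose $x_0$ so that $z$ takes the value $z_0=\lambda+c\in(a/2,a)$ there. Let $a_i=4^ia$ for $0\le i\le i_*$, where $i_*$ is the first index with $2a_{i_*}\ge Z$. Then $a\,a_i\le Z^2$ for all these $i$. Define
$$P(z)=\prod_{i=0}^{i_*}(a_i+z)^L,\qquad\mathcal B(z)=\frac{P(-z)}{P(z)}.$$
The intervals $[a_i/2,2a_i]$ cover $[a/2,Z]$. On the $i$th interval, $|a_i-z|/(a_i+z)\le1/3$, and all other factors have modulus at most one. Hence $|\mathcal B|\le3^{-L}\le\gamma$ on $[a/2,Z]$. Set
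$$\alpha=z\,\frac{1+\mathcal B^2}{1-\mathcal B^2},\qquad\beta=z\,\frac{2\mathcal B}{1-\mathcal B^2},\qquad\mathbf m=\begin{bmatrix}\alpha-c&\beta\\\beta&\alpha+c\end{bmatrix}.$$

Since $\alpha^2-\beta^2=y$, we have $h=h_0-cI$ with $h_0^2=yI$. The eigenvalues of $h$ are $z-c$ and $-z-c$, with eigenvectors $(1,-\mathcal B)^T$ and $(-\mathcal B,1)^T$. Also $\operatorname{tr}\mathbf m>0$, $\det\mathbf m=z^2-c^2>0$ and $\|\mathbf m\|\le2z+c<1$. So $\mathbf m$ is a curve, and the Hamiltonians (4.1) lie in $\mathcal W(\gamma)$.

*The poles.* Write $P(z)=P_0(y)+zP_1(y)$ and $\deg P=e+1$. Since $a\ge2\nu$, the number $e$ is bounded in terms of $\gamma$ and $\nu$. We have
$$\alpha=\frac{P_0^2+yP_1^2}{2P_0P_1},\qquad\beta=\frac{P_0^2-yP_1^2}{2P_0P_1}.$$
The denominator has degree $e$ in $y$, and the numerators have degree at most $e+1$.

On the positive imaginary axis, the argument of $P$ at height $\xi$ is $\theta(\xi)=L\sum_i\arctan(\xi/a_i)$. The zeros of $P_0P_1$ are therefore $y=-\xi_l^2$, where $\theta(\xi_l)=l\pi/2$ and $1\le l\le e$. Corollary 4.3 applies, with
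$$\zeta_l^2=\frac{a^2+\xi_l^2}{Z^2+\xi_l^2}\ge\frac{a^2}{Z^2},\qquad\zeta_0^2=\frac{a^2-z_0^2}{Z^2-z_0^2}\le\min\Big\{\frac{4a^2}{5Z^2},\ 43\,a\delta\Big\}.$$
The first bound on $\zeta_0^2$ follows by replacing $z_0$ with $a/2$. The second uses $a^2-z_0^2\le2a\delta$ and $z_0\le Z/2$. All arguments in (4.2) are thus at most $\sqrt{4/5}$, and in that range $\operatorname{artanh}t\le2t$.

*Their total cost.* The function $\varphi(\xi)=\sqrt{(Z^2+\xi^2)/(a^2+\xi^2)}$ is decreasing. Hence
$$\sum_{l=1}^e\frac1{\zeta_l}\le\frac2\pi\int_0^\infty\varphi\,d\theta=L\sum_i\int_0^\infty\varphi\,d\omega_i,\qquad d\omega_i=\frac2\pi\,\frac{a_i\,d\xi}{a_i^2+\xi^2}.$$
Each $\omega_i$ is a probability measure, and $\int(a^2+\xi^2)^{-1}d\omega_i=1/(a(a+a_i))$. By the Cauchy–Schwarz inequality,
$$\int\varphi\,d\omega_i\le\Big(1+\frac{Z^2}{a\,a_i}\Big)^{1/2}\le\frac{\sqrt2\,Z}{2^ia}.$$
Summing over $i$ gives $\sum_l1/\zeta_l\le L/a$. Since $fL/d\le c\le a\le2c$, the barrier (4.2) is at most
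$$4\zeta_0\Big(d+\frac{fL}a\Big)\le8d\sqrt{86\,c\,\delta}\le110\,d\sqrt{\delta\vartheta}.\qquad\square$$

## 5. Filters that attain the bounds

### 5.1. Removing the unknown shift

Our filters depend on the wanted eigenvalue, which the solver does not know. The dependence is polynomial, so finitely many fixed shifts suffice.

**Lemma 5.1.** *Let $\mathcal F(w)$ be an $n\times n$ matrix polynomial of degree at most $D$. Suppose that for each wanted eigenvalue there are a value $w$, a scalar $\phi\ne0$ and a subspace $\mathcal N$ of codimension at most $3k$ such that*

* *$\mathcal F(w)v=\phi v$ on the eigenspace;*
* *$\|\mathcal F(w)x\|\le\varepsilon|\phi|\,\|x\|$ for $x\in\mathcal N$.*

*Let $\Omega$ be an $n\times4k$ complex standard Gaussian matrix. Let $\mathcal Z$ be the sum of the ranges of $\mathcal F(w_i)\Omega$ at any $D+1$ distinct points $w_i$. With probability at least $3/4$, all wanted eigenvectors satisfy $\sin\angle(v,\mathcal Z)\le(1+\sqrt{12kn})\,\varepsilon$.*

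*Proof.* By interpolation, $\mathcal Z$ contains the range of $\mathcal F(w)\Omega$ for every $w$.

Let $E_1$ and $E_2$ be orthonormal bases of $\mathcal N^\perp$ and $\mathcal N$, and put $\Omega_i=E_i^*\Omega$. For a unit eigenvector $v$, the vector $x=\Omega\Omega_1^\dagger E_1^*v-v$ lies in $\mathcal N$ and has norm at most $1+\|\Omega_2\Omega_1^\dagger\|$. The vector $\phi^{-1}\mathcal F(w)(v+x)$ lies in $\mathcal Z$, within distance $\varepsilon\|x\|$ of $v$.

If $\Omega_1$ has $k'\le3k$ rows, the inverse Wishart mean is $\mathbb E(\Omega_1\Omega_1^*)^{-1}=I/(4k-k')$. By independence, $\mathbb E\|\Omega_2\Omega_1^\dagger\|_F^2\le3n$. Apply Markov's inequality and a union bound over the at most $k$ wanted eigenvalues. $\square$

The shifts are processed side by side. They increase the width, but neither $d$ nor $f$. Below, $T_j$ denotes the Chebyshev polynomial of degree $j$.

### 5.2. The filter for Theorem 2.4

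Put $j=\lfloor(d-f+1)/2\rfloor$ and
$$\mathcal F(w)=T_j\Big(\frac{(1+\nu^2)I-2H^2}{1-\nu^2}\Big)\cdot\sigma(w)^{f-1}\,T_{f-1}\Big(\frac{2F_w}{\sigma(w)}-I\Big).$$
This is a polynomial of degree at most $f-1$ in $w$. Applying it takes $f-1$ calls of degree one, followed by one call of degree $2j$.

Let $z$ be a wanted eigenvalue and take $w=z$. By (3.1),
$$\frac{1-z^2}{\sigma(z)}\ge\frac1{1-\tau_1}=\cosh^2(g_1/2).$$
So $\mathcal F(z)v=\phi v$, with $\phi\ge\sigma(z)^{f-1}\cosh(2jg_0)\cosh((f-1)g_1)$.

Consider the invariant subspace of $F_z$ for the eigenvalues in $[0,\sigma(z)]$. Let $\mathcal N$ consist of those of its vectors that $T_{f-1}(2F_z/\sigma(z)-I)$ maps into $\mathcal U$. By Lemma 3.3, the codimension of $\mathcal N$ is at most $3k$. Lemmas 3.1 and 3.3 give
$$\|\mathcal F(z)x\|\le\frac1\nu\sqrt{\frac{1+\lambda}{1-\lambda}}\;\sigma(z)^{f-1}\|x\|,\qquad x\in\mathcal N .$$
Since $2j\ge d-f$, Lemma 5.1 shows that $(d-f)g_0+fg_1$ is attained, with width $4kf$. This completes the proof of Theorem 2.4. $\square$

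For $f=1$ this is the filter of [1]. It attains $dg_0\ge d\sqrt{\delta\nu}$ with no condition on singular values or coupling.

### 5.3. The filter for Theorem 2.3

We combine two devices. An odd polynomial of degree $2j-1$ widens the gap by a factor of order $j$. Then, because $S$ almost commutes with $H$, one call imitates $q$ sign flips, with $q$ of order $\log(1/\gamma)$.

*Parameters.* Put $s=d/f$ and $\ell=\log(1/\gamma)$. If $\ell/s\le16\nu$, then $\vartheta\le16\nu$ and the folded filter suffices. Otherwise $\vartheta=\min\{1,\ell/s\}$. In that case let $q=\max\{1,\lfloor\min(s,\ell/8)\rfloor\}$, and let $j$ be the largest odd integer with $q(2j-1)\le s$. Then
$$\frac qs\ge\frac\vartheta{16}\ge\nu,\qquad\frac s{5q}\le j\le\frac sq\le\frac1\nu.\tag{5.1}$$

*Widening the gap.* Let $\psi$ be the odd polynomial of degree $2j-1$ with $\psi(1)=1$ whose derivative is proportional to $(T_j(t)/t)^2$. It is increasing.

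We have $|T_j(t)|=|\sin(j\arcsin t)|$. So $(T_j(t)/t)^2\le\min\{j^2,t^{-2}\}$, whose integral over $[0,1]$ is at most $2j$. On $[0,1/j]$ we also have $(T_j(t)/t)^2\ge4j^2/\pi^2$. Thus $\psi'\ge j/5$ on $[0,\nu]$, and $\psi(\nu)-\psi(\lambda)\ge j\delta/5$.

For $w\in[0,1]$ put
$$Y=\tfrac13\big(\psi(H)-wI\big),\qquad\Theta=SY .$$
The matrix $\Theta$ is hermitian. By Lemma 3.2, $\|Y\|\le1$. Since $Y$ commutes with $\Sigma$, the same lemma gives $\|SY-YS\|\le6\gamma$. Moving each $S$ to the left, one exchange at a time, we obtain
$$\|\Theta^i-S^iY^i\|\le3i^2\gamma.\tag{5.2}$$
Take $w=\psi(z)$ for a wanted eigenpair $(z,v)$. Then $\Theta v=0$. For $x\in\mathcal U$,
$$x^*\Theta x=x^*\Xi\Sigma Yx\ge\frac{\psi(\nu)-\psi(\lambda)}3\,x^*\Xi x\ge\tau\|x\|^2,\qquad\tau=\frac{j\delta}{30}.$$
So all but at most $k$ eigenvalues of $\Theta$ lie in $[\tau,1]$.

*A preconditioner from one call.* Put $\tau'=\max\{\tau,1/(4q^2)\}\le1/4$. Define
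$$R(t)=\rho\,T_q\Big(\frac{1+\tau'-2t}{1-\tau'}\Big),\qquad r(t)=\frac{1-R(t)}t=\sum_{i<q}r_it^i,$$
where $\rho=1/\cosh(2q\operatorname{artanh}\sqrt{\tau'})$, so that $R(0)=1$. We use three facts.

* $3^{-q}\le\rho\le1/\cosh(2q\sqrt{\tau'})<2/3$.
* On $[\tau',1]$ we have $|1-tr(t)|\le\rho$. On $(-\infty,\tau']$, $R$ is convex, so $r(t)\ge r(\tau')=(1-\rho)/\tau'$. In particular $r(\Theta)\succeq\frac13I$.
* The roots of $R$ are positive, so $\sum_i|r_i|\le R(-1)\le T_q(13/3)\le9^q$.

Let $G$ be the hermitian part of $\sum_ir_iS^iY^i$. Since $(S^iY^i)^*=SY^iS^{i+1}$, the product $GW$ needs only one call, on $[W,SW]$, of degree $(q-1)(2j-1)$.

If $q=1$, then $G=r(\Theta)$. Otherwise $\gamma\le e^{-8q}$, and (5.2) gives
$$\|G-r(\Theta)\|\le3q^2\,9^qe^{-8q}\le3^{-q}/18\le\rho/18 .$$
In both cases,
$$(1-\rho/6)\,r(\Theta)\preceq G\preceq(1+\rho/6)\,r(\Theta).$$
In particular $G\succ0$, and its condition number is bounded in terms of $\gamma$.

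Ostrowski's theorem [15, Theorem 4.5.9] states that a congruence by $V$ multiplies each ordered eigenvalue of a hermitian matrix by a factor between the extreme eigenvalues of $V^*V$. Apply it to $\Theta r(\Theta)$ with $V=r(\Theta)^{-1/2}G^{1/2}$. It follows that all but at most $k$ eigenvalues of $G^{1/2}\Theta G^{1/2}$, and hence of $G\Theta$, lie in
$$[\alpha_-,\alpha_+]=\Big[\Big(1-\frac{4\rho}3\Big)\frac\tau{\tau'},\ 1+\frac{4\rho}3\Big].$$

*The outer iteration.* The Chebyshev rate of this interval is $g=2\operatorname{artanh}\sqrt{\alpha_-/\alpha_+}$. It satisfies $g\ge\frac12q\sqrt\tau$, as two cases show.

* If $\tau'>\tau$, then $\alpha_-/\alpha_+\ge2q^2\tau/9$.
* If $\tau'=\tau$, then $u=2q\sqrt\tau\ge1$, and $\cosh g=3/(4\rho)\ge\frac34\cosh u\ge\cosh(u/2)$.

Let $R_*$ be the Chebyshev polynomial of degree $\lfloor f/2\rfloor$ for $[\alpha_-,\alpha_+]$, normalized by $R_*(0)=1$. Put $\mathcal F(w)=R_*(G\Theta)$. One product with $G\Theta$ takes at most two calls, of total degree $q(2j-1)\le s$. So $\mathcal F$ respects both budgets, and its degree in $w$ is at most $d$.

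At $w=\psi(z)$ we have $\mathcal F(w)v=v$. Let $\mathcal N$ be the invariant subspace of $G\Theta$ for the eigenvalues in $[\alpha_-,\alpha_+]$. Lemma 5.1 applies with
$$\varepsilon=2\sqrt{\operatorname{cond}(G)}\;e^{-\lfloor f/2\rfloor g},$$
and the width is at most $8k(d+1)\le16kd$. Finally, by (5.1),
$$\lfloor f/2\rfloor\,g\ge\frac{fq}6\sqrt{\frac{j\delta}{30}}\ge\frac d6\sqrt{\frac{\delta q}{150\,s}}\ge\frac{d\sqrt{\delta\vartheta}}{300}.$$
This completes the proof of Theorem 2.3. $\square$

## 6. Conclusion

In the worst case over the classes studied here, the cost of folding is governed by the filter degree. For unrestricted coupling and degree tending to infinity, the filter of [1] has exactly the optimal rate, whatever is done in the outer loop. With a sign flip after every product, the optimal rate is exactly $g_1\ge2g_0$. At coupling ratio $\gamma$, the hermitian rate survives, within a constant factor, up to average degree of order $\log(1/\gamma)$. Beyond that it decays like the inverse square root of the degree, until it reaches the order of the folded rate.

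The lower bounds also apply to the total number of matrix–vector products. The upper bounds count sequential block products. Their blocks have $O(kd)$ columns because the eigenvalues are unknown, and we do not claim that they minimize arithmetic work. We have not studied rounding errors. The exact exponent for intermediate values of $f/d$ remains open.
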